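# Off-Policy TD-Learning without Trace Cutting via Balanced Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step off-policy temporal difference (TD) learning uses two generalized importance sampling ratios: a trace coefficient $c$, and a ratio $\rho$ inside the TD error. Chen et al. (2021) proved that if $c\le\rho$, the associated asynchronous Bellman operator contracts in a weighted $\ell_p$-norm for every $p$, whatever the update frequencies. We ask what role $p$ and the update frequencies play once $c$ may exceed $\rho$.

For long returns, we find the exact worst-case threshold for weighted $\ell_p$-contraction for each $p\in(1,\infty)$, and the exact threshold for stability under each choice of state-action stepsizes. We then give explicit stepsizes under which no comparison between $c$ and $\rho$ is needed, and prove finite-sample bounds. In particular, tabular $Q^\pi(\lambda)$ converges for every $\lambda\in[0,1]$ and every exploring behavior policy once its stepsize is divided by the (regularized) target probability $\pi(a|s)$. The resulting algorithm cuts no traces and never uses the behavior probabilities.

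## 1 Introduction

In off-policy evaluation, one estimates the value function of a target policy $\pi$ from data generated by a behavior policy $\pi_b$. Multi-step methods add up TD errors along the trajectory, each weighted by a product of trace coefficients. The standard way to make them converge is to cut the traces, that is, to keep each coefficient below $\pi/\pi_b$ (Precup et al., 2000; Munos et al., 2016). The $Q^\pi(\lambda)$ algorithm leaves the traces uncut, and its guarantee requires close policies or a small $\lambda$ (Harutyunyan et al., 2016).

Chen et al. (2021) analyze these methods together through an asynchronous generalized Bellman operator. In their contraction theorem, every exponent $p$ works, and the visit frequencies affect only the speed. Both features come from the hypothesis $c\le\rho$, which makes the matrix of the operator nonnegative. We show that without this hypothesis, the exponents have different thresholds, and the update frequencies decide whether the algorithm converges at all.

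### 1.1 Main Contributions

We allow the stepsize at $(s,a)$ to be multiplied by a fixed number $h(s,a)$. Let $D(f)=\max_s\sum_a\pi_b(a|s)f(s,a)$, and assume $\gamma D(\rho)<1$ and $\gamma D(c)<1$.

*Exact thresholds.* For long returns, each condition below is sufficient on every MDP. If the inequality is strictly reversed, we construct a counterexample (Theorems 1–3). Here $m_p(\rho,c)$ is the $L^p$-norm of the map $X\mapsto\rho\,\mathbb EX+c(X-\mathbb EX)$.

| Property | Condition |
|---|---|
| Weighted $\ell_p$-contraction | $\gamma D(m_p(\rho,c))<1$ |
| The same, for all $p\in(1,\infty)$ | $\gamma D(\rho+2(c-\rho)_+)<1$ |
| Weighted $\ell_2$-contraction, or stability for all $h$ | $\gamma D(\rho+(c-\rho)_+)<1$ |
| Stability for a given $h$ | $\Gamma<1$, with $\Gamma$ defined in (2) |
| Stability for our balanced $h$ | no further condition |

*Finite-sample bounds.* We obtain $\tilde{\mathcal O}(\epsilon^{-2})$ sample complexity whenever $\Gamma<1$ (Theorem 4). This includes cases where no weighted $\ell_p$-norm contracts.

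*Uncut traces.* A multiplier depending only on $\pi$ and $\gamma$ makes $Q^\pi(\lambda)$ converge for all $\lambda\in[0,1]$ and all exploring behavior policies (Theorem 5). For a target with full support, $h\propto1/\pi$ is the only choice that works for all $\pi_b$ and $\gamma$ (Theorem 6).

### 1.2 Why Stepsizes Decide Stability

Consider untruncated $Q^\pi(1)$ with one state and two actions. If action $a$ is updated at rate $k_a$, the mean dynamics of the error are
$$\dot x=-\mathrm{diag}(k)Mx,\qquad M=I-\tfrac{\gamma}{1-\gamma}\mathbf 1(\pi-\pi_b)^\top .$$
Since $\det M=1$, they are stable exactly when
$$k_1+k_2-\tfrac{\gamma}{1-\gamma}\big(\pi(1)-\pi_b(1)\big)(k_1-k_2)>0 .$$
A common stepsize gives $k=\pi_b$, and the inequality fails for $\pi=(0.9,0.1)$, $\pi_b=(0.7,0.3)$ and $\gamma=0.95$. With $k=\pi_b/\pi$, the last two factors have opposite signs, so it always holds. We prove that the same choice works on every MDP.

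### 1.3 Related Literature

*Cut traces.* Munos et al. (2016) proved $\ell_\infty$-contraction when $c\le\pi/\pi_b$. Chen et al. (2021) added general $\rho$, weighted $\ell_p$-norms and finite-sample bounds. Daley et al. (2023) extended the condition to history-dependent traces.

*Uncut traces.* Let $d_1=\max_s\|\pi(\cdot|s)-\pi_b(\cdot|s)\|_1$. Harutyunyan et al. (2016) require $\lambda d_1<(1-\gamma)/\gamma$. For $n$-step returns, Ok et al. (2026, Lemma 2.1) enlarge the right side by the factor $(1-(\gamma\lambda)^n)/(1-(\gamma\lambda)^{n-1})$, which tends to one. These are the best conditions we know of, although Tang et al. (2024) observed that larger $\lambda$ is often stable. Other methods keep long traces by accepting a biased fixed point (Kozuno et al., 2021; Daley, 2026).

*Stabilization.* Emphatic TD reweights updates using products of importance ratios (Sutton et al., 2016). Gradient methods add a second set of variables (Touati et al., 2018). Antrobius and Zhang (2026) show that update rates affect stability in average-reward TD. Stabilization by a diagonal factor goes back to Fisher and Fuller (1958), whose factor depends on the matrix and uses widely separated scales. Ours is explicit and does not depend on the transition probabilities.

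*Tools.* We use frequency-domain diagonal dominance (Rosenbrock, 1974) and dissipation inequalities (Willems, 1972). We handle Markovian noise as in Srikant and Ying (2019) and Hu and Syed (2019). The number $m_p(0,1)$ is the constant of Franchetti (1990). The choice of a logarithmic exponent in our Lyapunov norm follows Chen et al. (2021).

### 1.4 Preliminaries

The MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, rewards $r(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. Let $P$ be the transition matrix of $(S_k,A_k)$ under $\pi_b$. Write $\mathbb E_s[f]=\sum_a\pi_b(a|s)f(s,a)$, so that $D(f)=\max_s\mathbb E_s[f]$. For real or complex $f$, we have $\|P\,\mathrm{diag}(f)\|_\infty\le D(|f|)$. Products, quotients and powers of vectors are entrywise, and we identify a diagonal matrix with its diagonal.

## 2 Analysis of Off-Policy TD-Learning with Arbitrary Traces

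### 2.1 A Generic Algorithm with Stepsize Multipliers

**Algorithm 1.** Fix $c,\rho:\mathcal S\times\mathcal A\to[0,\infty)$, a multiplier $h:\mathcal S\times\mathcal A\to(0,1]$, a horizon $n$, and a stepsize $\alpha$. At step $k$, only the entry $(S_k,A_k)$ changes:
$$Q_{k+1}(S_k,A_k)=Q_k(S_k,A_k)+\alpha\,h(S_k,A_k)\sum_{i=k}^{k+n-1}\gamma^{i-k}\Big(\prod_{j=k+1}^{i}c(S_j,A_j)\Big)\Delta_{k,i},$$
$$\Delta_{k,i}=r(S_i,A_i)+\gamma(\rho Q_k)(S_{i+1},A_{i+1})-Q_k(S_i,A_i).$$

For $h\equiv1$, this is the algorithm of Chen et al. (2021). Its *expected form* replaces $(\rho Q_k)(S_{i+1},A_{i+1})$ by $\mathbb E_{S_{i+1}}[\rho Q_k]$. Our results cover both forms. We make two standing assumptions.

**Assumption 1.** All $\pi_b(a|s)$ are positive, and $\{S_k\}$ is irreducible and aperiodic. Its stationary distribution is $\kappa_S$.

**Assumption 2.** $\gamma D(\rho)<1$ and $\beta:=\gamma D(c)<1$.

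The following notion describes our counterexamples.

**Definition 1.** A *replica* of an instance is an MDP with the same actions and discount factor that satisfies Assumption 1. All of its states carry the vectors $\pi_b(\cdot|s)$, $c(s,\cdot)$, $\rho(s,\cdot)$, $h(s,\cdot)$ of one fixed state $s$ of the instance.

A condition that checks these vectors state by state passes from an instance to its replicas. A failing replica therefore rules out every sufficient condition of that kind.

### 2.2 Identifying the Feedback Structure

Define
$$C=\gamma P\,\mathrm{diag}(c),\qquad R=\gamma P\,\mathrm{diag}(\rho),\qquad M_n=\sum_{i=0}^{n-1}C^i(I-R),\qquad \mathcal K(s,a)=\kappa_S(s)\pi_b(a|s)h(s,a).$$
Let $Q^{\pi,\rho}=(I-R)^{-1}r$, which equals $Q^\pi$ when $\rho=\pi/\pi_b$. In stationarity, the mean increment of Algorithm 1 at $Q$ is $\alpha(\tilde{\mathcal B}(Q)-Q)$, where
$$\tilde{\mathcal B}(Q)=Q-\mathcal KM_n(Q-Q^{\pi,\rho})$$
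is the asynchronous generalized Bellman operator.

Put $E_n=C^n(I-R)$, so that $\|E_n\|_\infty\le2\beta^n$. Multiplying by the invertible matrix $I-C$ gives
$$u=-M_nx\quad\Longleftrightarrow\quad x+u=\gamma P(\rho x+cu)+E_nx. \tag{1}$$
This also holds for $n=\infty$, with $E_\infty=0$. Each result below compares the size of $\rho x+cu$ with that of $x+u$.

### 2.3 The Contraction Threshold for Each $p$

Let $\|x\|_{\mu,p}=(\sum_j\mu_j|x_j|^p)^{1/p}$. We call $\tilde{\mathcal B}$ *$\ell_p$-contractive* if $(1-\alpha)I+\alpha\tilde{\mathcal B}$ is a contraction in $\|\cdot\|_{\mu,p}$ for some positive weights $\mu$ and some $\alpha\in(0,1]$. For scalars $\rho,c\ge0$, define
$$m_p(\rho,c)=\sup_X\frac{\|\rho\,\mathbb EX+c(X-\mathbb EX)\|_{L^p}}{\|X\|_{L^p}},$$
where $X$ ranges over nonzero real random variables with finitely many values.

**Proposition 1.** *Let $1<p<\infty$.*

1. *$\max(\rho,c)\le m_p\le c+|\rho-c|$, and $m_2=\max(\rho,c)$. In particular, $m_p=\rho$ when $c\le\rho$.*
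2. *If $c>\rho$, then $m_p>m_2$ for all $p\ne2$, and $m_p\to2c-\rho$ as $p\to1$ or $p\to\infty$.*

**Theorem 1.** *Let $1<p<\infty$.*

1. *If $\gamma D(m_p(\rho,c))+2\beta^n<1$, then $\tilde{\mathcal B}$ is $\ell_p$-contractive for every $h$.*
2. *If $\gamma D(m_p(\rho,c))>1$, there is a replica on which, for all large $n$, $\tilde{\mathcal B}$ is not $\ell_p$-contractive for any $h$.*

Thus $\mathbb E_s[m_p(\rho,c)]$ is independent of $p$ exactly when $c\le\rho$ at $s$, which is the regime of Chen et al. (2021). Outside that regime, $p=2$ is strictly best. Both results are proved in Appendix A.

### 2.4 The Stability Threshold and Balanced Stepsizes

We call Algorithm 1 *stable* if all eigenvalues of $-\mathcal KM_n$ have negative real part. For complex $z$ and $0\le\eta<\mathcal K_{\min}$, define
$$T_z=\frac{\rho\mathcal K+cz}{\mathcal K+z},\qquad \Gamma(\eta)=\gamma\max_s\sup_{\mathrm{Re}\,z\ge-\eta}\mathbb E_s|T_z|,\qquad\Gamma=\Gamma(0). \tag{2}$$
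When $\eta=0$, we may rescale $z$ separately at each state. So $\Gamma$ can be computed with $\pi_bh$ in place of $\mathcal K$, and it does not depend on the transition probabilities.

**Theorem 2.**

1. *If $\Gamma+2\beta^n<1$, then Algorithm 1 is stable.*
2. *If $\Gamma>1$, there is a replica with zero rewards on which Algorithm 1 is unstable for all large $n$. For each such $n$ and all small $\alpha$, $\mathbb E\|Q_k\|_\infty$ grows exponentially for every $Q_0$ outside a proper subspace.*

The proof is in Section 4. For $\mathrm{Re}\,z\ge0$, the quantity
$$|\rho\mathcal K+cz|^2=\rho^2\mathcal K^2+2\rho c\mathcal K\,\mathrm{Re}\,z+c^2|z|^2$$
is nondecreasing in $\rho$ and in $c$. Together with $T_0=\rho$ and $\lim_{z\to\infty}T_z=c$, this gives
$$\gamma\max\big(D(\rho),D(c)\big)\le\Gamma\le\gamma D(\max(\rho,c)). \tag{3}$$

The upper bound is the supremum of $\Gamma$ over $h$. To see this, take $h=t^2$ where $c>\rho$ and $h=1$ elsewhere, put $z=t$, and let $t\to0$. Stability for all multipliers therefore has the same threshold as $\ell_2$-contraction. Our main observation is that an explicit multiplier reaches the lower bound.

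**Theorem 3 (Balanced stepsizes).** *Let $\bar c\ge c$ and $\bar\rho\ge\rho$ be positive. Suppose that, for some positive function $g$,*
$$\pi_b(a|s)h(s,a)=g(s)\,\frac{\bar c(s,a)}{\bar\rho(s,a)} .$$
*Then $\Gamma\le\gamma\max(D(\bar\rho),D(\bar c))$.*

*Proof.* By monotonicity, we may replace $(\rho,c)$ by $(\bar\rho,\bar c)$. Fix $s$ and rescale $z$ so that $\mathcal K=\bar c/\bar\rho$. Then
$$T_z=\frac{\bar c(1+z)}{\bar c/\bar\rho+z}=\Big(\frac{\sigma}{\bar\rho}+\frac{1-\sigma}{\bar c}\Big)^{-1},\qquad\sigma=\frac1{1+z}. \tag{4}$$
For $\mathrm{Re}\,z\ge0$, the number $t=\mathrm{Re}\,\sigma$ lies in $(0,1]$ and is the same for all actions. A modulus is at least the real part, and a harmonic mean is at most the arithmetic mean. Hence
$$|T_z|\le\Big(\frac t{\bar\rho}+\frac{1-t}{\bar c}\Big)^{-1}\le t\bar\rho+(1-t)\bar c .$$
Applying $\mathbb E_s$ completes the proof. ∎

Choosing $\bar c$ and $\bar\rho$ slightly above $c$ and $\rho$ gives $\Gamma<1$ for every pair that satisfies Assumption 2.

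### 2.5 Finite-Sample Convergence Guarantees

Let $t_\alpha$ be the time $\{S_k\}$ needs to come within total variation distance $\alpha$ of $\kappa_S$ from any start. Put
$$\tau=t_\alpha+n+1,\qquad B=1+\|Q^{\pi,\rho}\|_\infty,\qquad L=(1+\gamma\rho_{\max})\sum_{i=0}^{n-1}(\gamma c_{\max})^i .$$
For the expected form, $D(\rho)$ may replace $\rho_{\max}$.

**Theorem 4.** *Suppose that $\delta>0$ and $0<\eta\le\mathcal K_{\min}/2$ satisfy $\Gamma(\eta)\le1-\delta$. Define*
$$\Theta=\frac{7500\,\mathcal K_{\max}}{(1-\beta)\delta^2\mathcal K_{\min}},\qquad\zeta=\frac{56\,\Theta L^2\log(e|\mathcal S||\mathcal A|)}{\eta}.$$
*If $8\beta^n\le\delta$ and $\zeta\alpha\tau\le1$, then for all $k\ge\tau$,*
$$\mathbb E\|Q_k-Q^{\pi,\rho}\|_\infty^2\le2\Theta\big(\|Q_0-Q^{\pi,\rho}\|_\infty+B\big)^2(1-\eta\alpha)^{k-\tau}+B^2\zeta\alpha\tau .$$
*Whenever $\Gamma<1$, one may take any $0<\delta\le(1-\Gamma)/2$ and any*
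$$0<\eta\le\frac{\delta\,\mathcal K_{\min}}{2\delta+2\gamma D(|\rho-c|)}. \tag{5}$$

Since $t_\alpha=\mathcal O(\log(1/\alpha))$, the theorem gives $\mathbb E\|Q_k-Q^{\pi,\rho}\|_\infty\le\epsilon$ after $\tilde{\mathcal O}(B^2\Theta L^2\tau\,\eta^{-2}\epsilon^{-2})$ samples. We have not optimized this bound. When $c\le\rho$, the bound of Chen et al. (2021) avoids the factor $\Theta$ and holds for every $n$.

*Remark.* Linear stochastic approximation driven by a finite ergodic chain converges almost surely if its mean matrix is negative definite and its stepsizes are nonincreasing with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$ (Tsitsiklis and Van Roy, 1997, Theorem 2). A stable matrix is negative definite in a suitable basis. With such stepsizes, stability therefore gives $Q_k\to Q^{\pi,\rho}$ almost surely.

## 3 Application to $Q^\pi(\lambda)$

In this section, $c\equiv\lambda\in[0,1]$ and $\rho=\pi/\pi_b$, and we use the expected form. The TD error then involves only $\pi$, and Assumption 2 holds automatically. Proofs are in Appendix B.

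### 3.1 Convergence for Every $\lambda$

**Theorem 5.** *Let $\pi$ be any policy and suppose $32(\gamma\lambda)^n\le1-\gamma$. Set*
$$h(s,a)=\frac{\pi_0}{\pi(a|s)+\pi_0},\qquad\pi_0=\frac{1-\gamma}{2|\mathcal A|}.$$
*Then Algorithm 1 is stable, and Theorem 4 applies with $Q^{\pi,\rho}=Q^\pi$ and*
$$\delta=\frac{1-\gamma}4,\qquad\eta=\frac{(1-\gamma)\mathcal K_{\min}}{8(1-\gamma\lambda+d_1)},\qquad L\le\frac2{1-\gamma\lambda}.$$

Since $h\ge\pi_0/2$, the sample complexity is $\tilde{\mathcal O}(\epsilon^{-2})$ times a polynomial in $1/(1-\gamma)$, the mixing time, and the inverse of the smallest state-action frequency. This covers $\lambda=1$ and deterministic targets.

Apart from the regularization $\pi_0$, the form of $h$ is forced.

**Theorem 6.** *Let all states share a target distribution $\pi$ with full support and a multiplier $h:\mathcal A\to(0,1]$. If $h\propto1/\pi$, then $\Gamma=\gamma$ for all $\pi_b$ and $\lambda$. Otherwise, there are $\pi_b$ and $\gamma<1$ for which $\Gamma>1$ at $\lambda=1$.*

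### 3.2 The Exact Trade-Off for a Common Stepsize

For the unmodified algorithm with long returns, the true range is exactly twice that of Harutyunyan et al. (2016).

**Theorem 7.** *Let $h\equiv1$. If $\lambda d_1<2(1-\gamma)/\gamma$, then $\Gamma<1$. Conversely, if $d\in(0,2)$ and $\lambda d>2(1-\gamma)/\gamma$, there are an action set and policies with $d_1=d$ and $\Gamma>1$.*

### 3.3 Comparison with Retrace

Uncut traces can also remove the initial error faster than cut ones. Let $\chi^2=D((\rho-1)^2)$.

**Theorem 8.** *Let $\lambda=1$, let $\pi$ have full support, and let $h(s,a)=\min_{a'}\pi(a'|s)/\pi(a|s)$. Then in Theorem 4 one may take*
$$\delta=\frac{1-\gamma}2,\qquad\eta=\frac{(1-\gamma)\mathcal K_{\min}}{2(1-\gamma)+8\chi^2}.$$

For example, take two actions, uniform $\pi_b$ and $\kappa_S$, and $\pi=(\frac{1+d}2,\frac{1-d}2)$ at every state, with $\sqrt{1-\gamma}\le d\le1/2$. Then $\chi^2=d^2$, and $\eta$ is of order $(1-\gamma)/(|\mathcal S|d^2)$.

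Retrace(1) uses $c=\min(1,\rho)$, so $\mathbb E_s[c]=1-d/2$. With $h\equiv1$, its matrix $I-\mathcal KM_n$ is nonnegative (Chen et al., 2021) and has row sums at least $1-(1-\gamma)/(\gamma|\mathcal S|d)$. By Perron–Frobenius, its mean dynamics have a mode that decays at rate at most $(1-\gamma)/(\gamma|\mathcal S|d)$. The rate for uncut traces is larger by a factor of order $1/d$. This comparison concerns the bias term only.

## 4 Proof of Theorem 2

**Part 1.** Suppose $-\mathcal KM_nx=zx$ with $\mathrm{Re}\,z\ge0$. Put $u=-M_nx$ and $w=x+u$. Then $x=\mathcal Kw/(\mathcal K+z)$ and $u=zw/(\mathcal K+z)$. Hence $\rho x+cu=T_zw$ and $\|x\|_\infty\le\|w\|_\infty$. By (1),
$$\|w\|_\infty\le(\Gamma+2\beta^n)\|w\|_\infty .$$
So $w=0$ and $x=0$.

**Part 2.** Choose a state that attains $\Gamma$ and drop it from the notation. Let $k_a=\pi_b(a)h(a)$, and compute $T_z$ with $k$ in place of $\mathcal K$. By continuity, there is $z$ with $\mathrm{Re}\,z>0$ and
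$$G:=\gamma\sum_a\pi_b(a)|T_z(a)|>1.$$
Choose complex numbers $\theta_a$ with $|\theta_a|=1/G$ and $\theta_aT_z(a)\ge0$. Then $\gamma\sum_a\pi_b(a)\theta_aT_z(a)=1$.

Take $N\ge3$ with $\cos(\pi/N)>1/G$, and let $\omega=e^{2\pi\mathrm i/N}$. Each $\theta_a$ lies in the interior of the convex hull of the powers of $\omega$. So $\theta_a=\sum_jf_a(j)\omega^j$ for a strictly positive distribution $f_a$ on $\mathbb Z_N$. The replica has state space $\mathbb Z_N$, and action $a$ adds an increment drawn from $f_a$. Its stationary distribution is uniform, so $\mathcal K=k/N$.

Define
$$w(s,a)=\theta_a\omega^s,\qquad x=\frac{kw}{k+z},\qquad u=\frac{zw}{k+z}.$$
Then $\gamma\mathbb E_s[\rho x+cu]=\omega^s$, and hence $\gamma P(\rho x+cu)=w=x+u$. By (1), $u=-M_\infty x$, so $-\mathcal KM_\infty x=(z/N)x$. Since $M_n\to M_\infty$, the matrix $-\mathcal KM_n$ has an eigenvalue $z_n$ with positive real part for all large $n$.

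We now pass to the random iterates. Let $Y_k=(S_k,A_k,\dots,S_{k+n},A_{k+n})$, which is a finite ergodic chain. With zero rewards, $Q_{k+1}=(I+\alpha H(Y_k))Q_k$ for matrices $H(y)$ with stationary mean $-\mathcal KM_n$. For functions $\ell$ whose values are complex row vectors, define
$$(\mathcal L_\alpha\ell)(y)=\mathbb E[\ell(Y_1)\mid Y_0=y]\,(I+\alpha H(y)).$$
The eigenvalue $1$ of $\mathcal L_0$ is semisimple. Its eigenspace consists of the constants, and its spectral projection is the stationary mean.

Under perturbation, a semisimple eigenvalue splits to first order according to the eigenvalues of the projected perturbation (Kato, 1976, Chapter II, §2.3). Here the projected perturbation is $\ell\mapsto-\ell\,\mathcal KM_n$. So $\mathcal L_\alpha$ has an eigenvalue $\xi_\alpha=1+\alpha z_n+o(\alpha)$, and $|\xi_\alpha|>1$ for small $\alpha$.

Let $\ell_\alpha$ be a corresponding unit eigenfunction. Its limit points as $\alpha\to0$ are nonzero constants, so $\mathbb E[\ell_\alpha(Y_0)]\ne0$ for small $\alpha$. The Markov property gives
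$$\mathbb E[\ell_\alpha(Y_k)Q_k]=\xi_\alpha^k\,\mathbb E[\ell_\alpha(Y_0)]\,Q_0 ,$$
which proves the claim. ∎

## 5 Conclusion

Once traces may exceed the importance ratio, weighted $\ell_p$-norms have different contraction thresholds, and the update frequencies determine stability. Balancing those frequencies removes the need to cut traces in tabular policy evaluation.

Our thresholds are exact for long returns, apart from the boundary cases. Exact thresholds for a fixed small $n$, sharp sample complexity, control, and function approximation are not settled here.

## Appendix A Technical Details in Section 2

Write $\varphi(x)=\mathrm{sign}(x)|x|^{p-1}$. Convexity gives
$$|x|^p\le|x+u|^p-p\,\varphi(x)u. \tag{6}$$

### A.1 Proof of Proposition 1

The operator is $cI+(\rho-c)\mathbb E$, which gives the upper bound. It acts as $\rho$ on constants and as $c$ on mean-zero variables. This gives the lower bound, and orthogonality gives equality at $p=2$.

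Now let $c>\rho$ and $p\ne2$. Let $U$ equal $2$ with probability $1/3$ and $-1$ otherwise, so that $\mathbb EU=0$ and $\mathbb E\varphi(U)\ne0$. The function
$$t\mapsto\mathbb E|\rho t+cU|^p-c^p\,\mathbb E|t+U|^p$$
vanishes at $0$, where its derivative is $pc^{p-1}(\rho-c)\mathbb E\varphi(U)\ne0$. It is therefore positive somewhere, and $m_p>c$.

If $X$ is the indicator of an event of probability $t$, the ratio defining $m_p$ tends to $2c-\rho-2t(c-\rho)$ as $p\to1$. Letting $t\to0$ gives the first limit. The operator is self-adjoint, so $m_p=m_{p/(p-1)}$, which gives the second. ∎

### A.2 Proof of Theorem 1, Part 1

**Lemma 1.** *For $\rho,c\ge0$, there is $\nu\ge0$ such that for all real $x$ and $u$,*
$$|\rho x+cu|^p\le m_p^p\big(|x+u|^p-\nu\varphi(x)u\big).$$

*Proof.* If $m_p=0$, take $\nu=0$. Otherwise, let $\psi(u)=m_p^{-p}|\rho+cu|^p-|1+u|^p$. Taking $X=1+U$ shows that $\mathbb E\psi(U)\le0$ for every finitely valued $U$ with mean zero. Hence $\psi(0)\le0$, and two-point laws give
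$$\psi(u_2)/u_2\le\psi(u_1)/u_1\qquad\text{whenever }u_1<0<u_2 .$$
Choose $-\nu$ between the supremum of the left side and the infimum of the right side. Then $\psi(u)\le-\nu u$ for all $u$, and $u=-1$ gives $\nu\ge0$. This is the claim for $x=1$. Homogeneity and continuity give the rest. ∎

Index the state-action pairs by $j$, and let $m_j$ and $\nu_j$ be the constants for $(\rho_j,c_j)$. Given $x$, put $u=-M_nx$, $w=x+u$ and $v=(\rho x+cu)/m$, with $v_j=0$ when $m_j=0$.

Let $J_1=\gamma P\,\mathrm{diag}(m)$, and let $J_2$ be the entrywise absolute value of $E_n$. The row sums of $J=J_1+J_2$ are less than one. By (1) and Jensen's inequality,
$$|w|^p\le J_1|v|^p+J_2|x|^p .$$
Bound $|v|^p$ by Lemma 1 and $|x|^p$ by (6). Then multiply on the left by $\theta^\top=\mathbf 1^\top(I-J)^{-1}\ge0$ to obtain
$$\|w\|_p^p\le-\sum_j\nu_j'\varphi(x_j)u_j,\qquad\nu'_j=\nu_j(\theta^\top J_1)_j+p(\theta^\top J_2)_j\ge0 .$$
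Using (6) once more,
$$\sum_j(\nu_j'+p)\varphi(x_j)u_j\le-\|x\|_p^p .$$

Set $\mu_j=(\nu'_j+p)/\mathcal K_j$. The derivative of $\|x-\alpha\mathcal KM_nx\|_{\mu,p}^p$ in $\alpha$ is then at most $-p\|x\|_p^p$ at $\alpha=0$. It is jointly continuous in $(\alpha,x)$. By compactness, it is negative on the whole unit sphere for all small $\alpha$, which gives the contraction. ∎

### A.3 Proof of Theorem 1, Part 2

**Lemma 2.** *For $\rho,c\ge0$ and $\epsilon>0$, there are a number $m>m_p-\epsilon$, an integer $N$, and real sequences $v,x,u$ indexed by $\mathbb Z_N$ such that*
$$\rho x_j+cu_j=mv_j,\qquad x_j+u_j=v_{j+1},\qquad\sum_j\varphi(x_j)u_j>0 .$$

*Proof.* If $\rho=c$, take $m=\rho$, $N=1$, $v=1$ and $x=u=1/2$.

Suppose $\rho\ne c$. Variables with nonzero mean are dense, so $m_p$ is the supremum of $\|\rho+cU\|_{L^p}/\|1+U\|_{L^p}$ over finitely valued $U$ with mean zero. Add a small positive constant to a near-maximizer. This gives $U$ such that $\mathbb EU>0$, the variable $Z=\rho+cU$ never vanishes, and
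$$m:=\|Z\|_{L^p}/\|1+U\|_{L^p}>m_p-\epsilon.$$

Draw pairs $(U_j,Z_j)$ independently from the law of $(U,Z)$ reweighted by $|Z|^p/\mathbb E|Z|^p$. Put $v_0=1$, and for $0\le j\le N-2$ put
$$x_j=mv_j/Z_j,\qquad u_j=U_jx_j,\qquad v_{j+1}=x_j+u_j .$$
Both equations hold for these $j$. By induction, $\mathbb E|v_j|^p=1$ for $j\le N-1$, and so
$$\mathbb E[\varphi(x_j)u_j]=m^p\,\mathbb EU/\mathbb E|Z|^p>0\qquad(j\le N-2).$$

For $j=N-1$, solve the two linear equations with $v_N=v_0$, which is possible because $\rho\ne c$. Since $\mathbb E|v_{N-1}|^p=1$, this last term of the sum has expectation bounded independently of $N$. For large $N$ the whole sum has positive expectation, so some realization works. ∎

Any such $v$ is nonzero, since $v=0$ would force $u=-x$.

Choose a state that attains $D(m_p(\rho,c))$. Apply Lemma 2 to each action, obtaining $m_a,N_a,v^a,x^a,u^a$ with $G:=\gamma\sum_a\pi_b(a)m_a>1$.

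The states of the replica are the elements $(\sigma,s)$ of the group $\{\pm1\}\times\prod_a\mathbb Z_{N_a}$. With probability $1/G$, action $a$ adds one to $s_a$. Otherwise it jumps to a uniformly random state. Let
$$V(\sigma,s)=\sigma\prod_bv^b_{s_b}.$$
Define $x(\sigma,s,a)$ and $u(\sigma,s,a)$ by replacing the factor $v^a_{s_a}$ with $x^a_{s_a}$ and $u^a_{s_a}$, respectively.

Then $\gamma\mathbb E_{(\sigma,s)}[\rho x+cu]=GV(\sigma,s)$. Since $V$ has mean zero,
$$[\gamma P(\rho x+cu)](\sigma,s,a)=V(\sigma,s+e_a)=(x+u)(\sigma,s,a).$$
So $u=-M_\infty x$ by (1). Moreover, for each action $a$,
$$\sum_{\sigma,s}(\varphi(x)u)(\sigma,s,a)=2\prod_{b\ne a}\|v^b\|_p^p\;\sum_j\varphi(x^a_j)u^a_j>0 .$$
For all large $n$, these sums stay positive when $u$ is replaced by $-M_nx$.

Fix such an $n$ and any positive $\mu$ and $\mathcal K$. Translations of the group commute with $M_n$. Therefore the average of $\sum_j\mu_j\mathcal K_j\varphi(x'_j)(-M_nx')_j$ over all translates $x'$ of $x$ is a positive combination of the sums above. Some translate makes this expression positive. By (6), that translate satisfies $\|x'-\alpha\mathcal KM_nx'\|_{\mu,p}>\|x'\|_{\mu,p}$ for every $\alpha>0$. ∎

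### A.4 Proof of Theorem 4

Unmarked norms are $\ell_\infty$-norms.

**Step 1: the choice (5).** We have $T_z=c+(\rho-c)\mathcal K/(\mathcal K+z)$. For $\mathrm{Re}\,z\ge-\eta\ge-\mathcal K_{\min}/2$, it follows that $|T_z-T_{z+\eta}|\le2|\rho-c|\eta/\mathcal K_{\min}$. Hence
$$\Gamma(\eta)\le\Gamma+2\gamma D(|\rho-c|)\eta/\mathcal K_{\min}\le\Gamma+\delta\le1-\delta.$$

**Step 2: a resolvent bound.** Let $\mathrm{Re}\,z\ge-\eta$ and $y=(zI+\mathcal KM_n)x$. With $u=-M_nx$ and $w=x+u$,
$$x=\frac{\mathcal Kw+y}{\mathcal K+z},\qquad\rho x+cu=T_zw+\frac{(\rho-c)y}{\mathcal K+z}.$$
Put $b=\|y\|/|\mathcal K_{\min}+z|$. The first identity gives $\|x\|\le2\|w\|+b$. Since $\gamma D(|\rho-c|)\le2$ and $\|E_n\|\le\delta/4$, the second identity and (1) give
$$\|w\|\le(1-\delta)\|w\|+2b+\tfrac\delta4\|x\| .$$
Combining these, $\|x\|\le10b/\delta$. So $zI+\mathcal KM_n$ is invertible, and
$$\|(zI+\mathcal KM_n)^{-1}\|\le\frac{10}{\delta\,|\mathcal K_{\min}+z|}\qquad(\mathrm{Re}\,z\ge-\eta). \tag{7}$$

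**Step 3: a smooth Lyapunov norm.** Let $A=\eta I-\mathcal KM_n$. By (7), its eigenvalues have negative real part. Also $\|A\|\le\Lambda:=3\mathcal K_{\max}/(1-\beta)$. With $q=2\log(e|\mathcal S||\mathcal A|)$, define
$$I_j(y)=\int_0^\infty(e^{tA}y)_j^2\,dt,\qquad\|y\|_*=3\sqrt\Lambda\,\Big(\sum_jI_j(y)^{q/2}\Big)^{1/q},\qquad W(y)=\tfrac12\|y\|_*^2 .$$

Plancherel's theorem and (7), applied on the line $\mathrm{Re}\,z=-\eta$, give $I_j(y)\le100\|y\|^2/(\delta^2\mathcal K_{\min})$. For $t\le1/(3\Lambda)$, we have $\|e^{tA}y-y\|\le0.4\|y\|$. So $I_j(y)\ge\|y\|^2/(9\Lambda)$ at a largest coordinate of $y$. Since $(|\mathcal S||\mathcal A|)^{2/q}\le e$,
$$\|y\|^2\le\|y\|_*^2\le\Theta\|y\|^2 .$$

Each $\sqrt{I_j(y)}$ is a Euclidean seminorm, so it equals the $L^q$-norm of $\langle g_j,y\rangle$ for a suitable Gaussian vector $g_j$. Thus $\|\cdot\|_*$ embeds isometrically in an $L^q$ space. For $q\ge2$, half the squared $L^q$-norm has a $(q-1)$-Lipschitz gradient (Ball et al., 1994). Consequently,
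$$|\langle\nabla W(x)-\nabla W(x'),y\rangle|\le q\Theta\|x-x'\|\|y\|,\qquad|\langle\nabla W(x),y\rangle|\le\Theta\|x\|\|y\|. \tag{8}$$
Finally, each $I_j(e^{tA}y)$ is nonincreasing in $t$. Hence $\langle\nabla W(y),Ay\rangle\le0$, that is,
$$\langle\nabla W(y),-\mathcal KM_ny\rangle\le-2\eta W(y). \tag{9}$$

**Step 4: the drift.** Let $x_k=Q_k-Q^{\pi,\rho}$, and let $Y_k$ be as in Section 4. Write $x_{k+1}=x_k+\alpha F(x_k,Y_k)$. The map $F(\cdot,y)$ is $L$-Lipschitz, satisfies $\|F(x,y)\|\le L(\|x\|+B)$, and has stationary mean $-\mathcal KM_nx$. The centered map $\bar F(x,y)=F(x,y)+\mathcal KM_nx$ satisfies the same two bounds with $2L$.

Put $b_k=\|x_k\|+B$. Then $\|x_{k+1}-x_k\|\le\alpha Lb_k$, and the stepsize condition implies $\alpha L\tau\le1/4$. So $b_j\le\frac43b_k$ for $k-\tau\le j\le k$, and $\|x_k-x_{k-\tau}\|\le\frac43\alpha L\tau b_k$. By (8),
$$\langle\nabla W(x_k)-\nabla W(x_{k-\tau}),\bar F(x_k,Y_k)\rangle\le\tfrac83q\Theta L^2\alpha\tau\,b_k^2,$$
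$$\langle\nabla W(x_{k-\tau}),\bar F(x_k,Y_k)-\bar F(x_{k-\tau},Y_k)\rangle\le\tfrac{32}9\Theta L^2\alpha\tau\,b_k^2 .$$

The vector $x_{k-\tau}$ is determined by the history up to $S_{k-t_\alpha}$. Given that history, the law of $Y_k$ is within $\alpha$ of stationarity in total variation. Hence
$$\mathbb E\langle\nabla W(x_{k-\tau}),\bar F(x_{k-\tau},Y_k)\rangle\le2\Theta L\alpha\,\mathbb Eb_{k-\tau}^2\le\tfrac{32}9\Theta L\alpha\,\mathbb Eb_k^2 .$$

By (8), the second-order term in the expansion of $W(x_{k+1})$ is at most $\frac12q\Theta L^2\alpha^2b_k^2$. Adding these bounds and using (9) and $q\ge2$,
$$\mathbb EW(x_{k+1})\le(1-2\eta\alpha)\,\mathbb EW(x_k)+7q\Theta L^2\alpha^2\tau\,\mathbb Eb_k^2 .$$
Now $7q\Theta L^2=\eta\zeta/4$, $b_k^2\le4W(x_k)+2B^2$ and $\zeta\alpha\tau\le1$. Therefore
$$\mathbb EW(x_{k+1})\le(1-\eta\alpha)\,\mathbb EW(x_k)+\tfrac12\eta\zeta B^2\alpha^2\tau .$$
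Iterate from $k=\tau$, where $2W(x_\tau)\le\Theta b_\tau^2\le2\Theta b_0^2$. The result follows from $\|x_k\|^2\le2W(x_k)$. ∎

## Appendix B Technical Details in Section 3

### B.1 Proof of Theorem 5

Apply Theorem 3 with $\bar c=1$, $\bar\rho=(\pi+\pi_0)/\pi_b$ and $g=\pi_0$. It gives
$$\Gamma\le\gamma\Big(1+\frac{1-\gamma}2\Big)\le\frac{1+\gamma}2 .$$
So $\delta=(1-\gamma)/4$ is allowed, and $8\beta^n\le\delta$ by hypothesis. Stability follows from Theorem 2. Since $D(|\rho-c|)\le1-\lambda+d_1$, the stated $\eta$ satisfies (5). The bound on $L$ follows from $D(\rho)=1$. ∎

### B.2 Proof of Theorem 6

The first claim follows from (3) and from Theorem 3 with $\bar c=1$ and $\bar\rho=\rho$.

For the second, let $\lambda=1$, $z=\mathrm i$ and $t_a=1/(1+\pi_b(a)^2h(a)^2)$. By concavity of the square root,
$$\frac\Gamma\gamma\ge\sum_a\sqrt{(1-t_a)\pi(a)^2+t_a\pi_b(a)^2}\ge1+\sum_at_a\big(\pi_b(a)-\pi(a)\big).$$
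If $\pi h$ is not constant, then at $\pi_b=\pi$ two actions satisfy $t_a>t_{a'}$. Obtain $\pi_b$ from $\pi$ by moving a small mass from $a'$ to $a$. The inequality $t_a>t_{a'}$ persists, so the right side exceeds one. Hence $\Gamma>1$ for $\gamma$ close to one. ∎

### B.3 Proof of Theorem 7

By (3),
$$\Gamma\le\gamma\max_s\sum_a\max\big(\pi(a|s),\lambda\pi_b(a|s)\big)\le\gamma(1+\lambda d_1/2).$$

For the converse, use the actions $0,\dots,N$. Let $\pi(0)=1$, $\pi_b(0)=1-d/2$, and $\pi_b(a)=d/(2N)$ for $a\ge1$. For real $z>0$,
$$\frac\Gamma\gamma\ge\frac{\pi_b(0)}{\pi_b(0)+z}+\frac{\lambda d}2\cdot\frac z{d/(2N)+z}.$$
With $z=N^{-1/2}$ and $N\to\infty$, the right side tends to $1+\lambda d/2>1/\gamma$. ∎

### B.4 Proof of Theorem 8

Fix $s$. Here $\mathcal K(s,\cdot)=g/\rho(s,\cdot)$ for a constant $g$. Some action has $\rho\ge1$, so $g\ge\mathcal K_{\min}$. Put $\theta=\eta/g$. Since $\eta\le\mathcal K_{\min}/2$, we have $\theta\le1/2$ and $\theta\rho\le1/2$.

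For $\mathrm{Re}\,z\ge-\eta$, the number $t=\mathrm{Re}\,(1+z/g)^{-1}$ lies in $[0,1/(1-\theta)]$. The affine function $t/\rho+1-t$ is positive at both ends of this interval. So (4) gives $|T_z|\le(t/\rho+1-t)^{-1}$.

The $\mathbb E_s$-average of this bound is convex in $t$, so it is largest at an endpoint. At $t=0$ it equals one. At the other endpoint it equals
$$\mathbb E_s\Big[\frac{\rho(1-\theta)}{1-\theta\rho}\Big]=\mathbb E_s\Big[1+\frac{\rho-1}{1-\theta}+\frac{\theta(\rho-1)^2}{(1-\theta)(1-\theta\rho)}\Big]\le1+4\theta\chi^2,$$
because $\mathbb E_s[\rho]=1$. Hence $\Gamma(\eta)\le\gamma(1+4\chi^2\eta/\mathcal K_{\min})\le1-\delta$. ∎
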